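\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,booktabs,array}
\usepackage[margin=0.9in]{geometry}
\usepackage{microtype,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}\newcommand{\F}{\mathbb F}\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf1}\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\diag}{\operatorname{diag}}\newcommand{\poly}{\operatorname{poly}}
\numberwithin{equation}{section}
\title{Optimal Spectral Tradeoffs for\\Matroid-Constrained Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
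\maketitle
\vspace{-2em}
\begin{abstract}
We study the choice of a matroid-independent vertex set that maximizes covered edge weight plus nonnegative vertex rewards. Rezazadeh obtained the factor $1-\varrho\tau_q/[2(\varrho+\tau_q)]-\varepsilon$ in time $(2+q/\varepsilon)^{O(q+1)}N^{O(1)}$. Here $N$ is the input length, $\varrho$ is the top normalized adjacency eigenvalue, and at most $q$ eigenvalues on the span of basis differences lie below $-\tau_q$. We strengthen this theorem and prove matching lower bounds. We replace $\varrho$ by a parameter $\varrho_M\le\varrho$, put $\delta_j=\varrho_M\tau_j/[2(\varrho_M+\tau_j)]$, and attain a target factor $1-\delta$ in randomized time $\prod_j\max\{1,\delta_j/\delta\}^{1/2}N^{O(1)}$. A deterministic version pays a further factor of six for each $\delta_j>\delta$. In particular, the $\varepsilon$ loss disappears when $\tau_q>0$, and the dependence on $q$ becomes single-exponential. In the independence-oracle model we show that the resulting search cost $\Theta(1/\delta)^{q/2}$ is necessary. We also show that the factor is optimal along the entire spectral curve: beating it by any constant takes more than quasi-polynomially many queries. At the endpoint of the curve, $3/4$ is the exact approximation threshold of maximum vertex cover under a general matroid. The lower bounds use no complexity assumption.
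\end{abstract}

\section{Introduction and prior work}
An edge is covered when one of its endpoints is selected. Given edge weights, vertex rewards, and a matroid on the vertices, we want an independent set $S$ whose total value $f(S)$ is close to the maximum $\OPT$. Linear programming and pipage rounding give the factor $3/4$~\cite{AS04,HS23}. Rezazadeh~\cite[Theorem~6.4]{Rez26} showed that spectral information gives more. With
\[
 \Delta(u,t)=\frac{ut}{2(u+t)},
\]
that theorem attains $1-\Delta(\varrho,\tau_q)-\varepsilon$ in time $(2+q/\varepsilon)^{O(q+1)}N^{O(1)}$. It does not determine whether the loss $\varepsilon$, the factor $q^{O(q)}$ in the time, or the loss $\Delta$ is necessary. We show that the first two can be removed and that the third cannot.

In~\cite{Rez26}, the directions that are not searched cost $\Delta$, and the grid on the searched directions costs a separate $\varepsilon$. We charge both errors to one ellipsoid that contains an optimal basis. If this basis has a long projection on the searched directions, it has a short projection on the others. The saving on the latter pays for a coarse search on the former.

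For the converse we construct two matroids that oracle queries cannot distinguish. In the first, no basis is noticeably better than independent random selection. The second contains a large set that spans almost no edges. Its rank constraints are relaxed by many small convex terms, which vanish on every set that an algorithm is likely to test.

\subsection{Results and computational model}
Theorem~\ref{thm:main} is the strengthened algorithmic statement. For $\tau_q>0$ it gives the factor $1-\delta_q\ge1-\Delta(\varrho,\tau_q)$, with nothing subtracted, in randomized time $(4\delta_q)^{-q/2}N^{O(1)}$ or deterministic time $(9/\delta_q)^{q/2}N^{O(1)}$. The deterministic algorithm also returns an upper bound on $\OPT$, as in~\cite{Rez26}.

Theorem~\ref{thm:time} shows that loss $\delta$ can require $\frac12(432\delta)^{-q/2}-1$ queries. Theorem~\ref{thm:ratio} shows that, for all $0<t\le u\le1$, no constant above $1-\Delta(u,t)$ is attainable with polynomially many queries on instances with $\varrho\le u$ and $\tau_0\le t$. Since $\tau_q\le\tau_0$, spending time $N^{g(q)}$ for an arbitrary function $g$ does not improve the formula either. Throughout, the objective is explicit and the matroid is accessed through an independence oracle.

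\subsection{What is inherited and what is new}
The problem, the parameters $\tau_q$, and the use of concave branches with quadratic penalties come from~\cite{Rez26}. Searching the nonconvex directions of a quadratic goes back to Vavasis~\cite{Vav92}; Del Pia~\cite{DP26} treats the mixed-integer case. Anderson, Hopkins, Rajaraman, and Steurer~\cite{AHRS25} enumerate a Euclidean net of size $(1/\varepsilon)^{O(q)}$ and obtain additive guarantees for constraint satisfaction. Our product formula is the volume term in the covering number of an ellipsoid~\cite{DPP04}, also familiar from Gaussian rate--distortion theory~\cite[Chapter~10]{CT06}. The algorithmic contribution is the reduction of matroid coverage to such a covering with no loss in the factor.

On the hardness side, Austrin and Stankovi\'c~\cite{AS19} prove Unique-Games hardness of about $0.929$ under a cardinality constraint. Rezazadeh exhibits an equality case of one scalar inequality~\cite[Appendix~C]{Rez26} and a $3/4$ integrality gap for one semidefinite lift~\cite{Rez26b}. Both papers point out that these are not hardness theorems.

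Hiding a solution from a matroid oracle is classical~\cite{JK82}. Flattening a submodular function near its typical arguments is the method of Feige, Mirrokni, and Vondr\'ak~\cite{FMV11} and Vondr\'ak~\cite{Von13}, who hide information in the objective. Our objective is public, so the flattening takes place in the rank constraints. The Cayley graph in Section~\ref{sec:ratio} is modeled on the short code of Barak et al.~\cite{BGHMRS15}. The main new step there is Lemma~\ref{lem:domination}, which keeps the hidden constraints submodular.

Section~\ref{sec:problem} states the theorems. Sections~\ref{sec:branches} and~\ref{sec:centers} give the algorithm, and Sections~\ref{sec:time} and~\ref{sec:ratio} give the lower bounds. Section~\ref{sec:consequences} records consequences and limits. Rational arithmetic is handled in Appendix~\ref{app:rational}.

\section{Problem and the three guarantees}\label{sec:problem}
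Let $M$ be a matroid on a set $V$ of $n$ vertices, with base polytope $B(M)$. Given nonnegative rational rewards $\ell_i$ and edge weights $w_{ij}$, we maximize
\[
 f(S)=\sum_{i\in S}\ell_i+\sum_{ij}w_{ij}\one[S\cap\{i,j\}\ne\varnothing]
\]
over independent sets. Let $A$ be the weighted adjacency matrix, $b_i=f(\{i\})$, and $D=\diag(b)$. The multilinear extension is $F(x)=b^\top x-\frac12x^\top Ax$. We write $x(S)=\sum_{i\in S}x_i$ and $y_+=\max\{y,0\}$.

We preprocess as in~\cite[Proposition~2.2 and Section~5]{Rez26}. Matroid loops are deleted, and their edges become rewards at the surviving endpoints. Elements with $b_i=0$ are deleted. Greedy is exact if $A=0$ or the basis is unique, so we exclude these cases. For the algorithm we scale the weights to integers, so that $\OPT$ is an integer between $1$ and $b(V)$.

\subsection{Spectral parameters}
Let $\mathcal S$ be the linear span of the basis indicators, and let $\mathcal T\subseteq\mathcal S$ be the span of their differences. Put
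\[
 \varrho=\max_{v\ne0}\frac{v^\top Av}{v^\top Dv},\qquad
 \varrho_M=\max_{0\ne v\in\mathcal S}\frac{v^\top Av}{v^\top Dv}.
\]
Diagonal dominance gives $-D\preceq A\preceq D$, and $\mathcal S$ contains a positive vector. Hence $0<\varrho_M\le\varrho\le1$. Let $\mu_1\le\dots\le\mu_s$ be the eigenvalues of the form $A$ relative to $D$ on $\mathcal T$. Set $\tau_j=(-\mu_{j+1})_+$ for $0\le j<s$ and $\tau_j=0$ for $j\ge s$. Finally, define
\[
 \delta_j=\Delta(\varrho_M,\tau_j).
\]
The function $\Delta$ is nondecreasing and $\frac12$-Lipschitz in each argument. Thus $\frac14\ge\delta_0\ge\delta_1\ge\cdots$ and $\delta_q\le\Delta(\varrho,\tau_q)$.

\begin{table}[ht]\centering\small
\begin{tabular}{@{}p{0.14\linewidth}p{0.78\linewidth}@{}}\toprule
Symbol & Meaning\\\midrule
$\varrho,\varrho_M$ & Top normalized eigenvalue on $\R^V$ and on the span of the bases\\
$\tau_j,\delta_j$ & Threshold and loss left after $j$ directions are removed\\
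$\delta$ & Target loss\\
$\mathcal V(\delta)$ & Search volume $\prod_{j:\delta_j>\delta}\sqrt{\delta_j/\delta}$\\
$N$ & Binary length of the input, including $\varepsilon$\\\bottomrule
\end{tabular}
\caption{Parameters of the strengthened tradeoff.}
\end{table}

\subsection{Statements}
The first theorem allows $\varepsilon=0$. Taking $q=n$ makes $\delta$ an arbitrary rational target in $(0,3/4)$.

\begin{theorem}[Lossless spectral tradeoff]\label{thm:main}
Let $q\ge0$ be an integer and $0\le\varepsilon<3/4$ a rational with $\delta:=\delta_q+\varepsilon>0$. Let $k\le q$ count the indices $j$ with $\delta_j>\delta$, and put
\[
 \mathcal V(\delta)=\prod_{j:\delta_j>\delta}\sqrt{\delta_j/\delta}\ \le\ (4\delta)^{-k/2}.
\]
\begin{enumerate}[label=(\roman*)]
\item A deterministic algorithm running in time $6^k\mathcal V(\delta)N^{O(1)}$ returns an independent set $S$ and a rational $\overline U\ge\OPT$ with $f(S)\ge(1-\delta)\overline U$.
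\item A randomized algorithm running in time $\mathcal V(\delta)N^{O(1)}$ returns an independent set $S$ that satisfies $f(S)\ge(1-\delta)\OPT$ with probability at least $2/3$.
\end{enumerate}
The exponents of $N$ are absolute constants.
\end{theorem}

In the lower bounds, an algorithm \emph{attains} $\alpha$ on a family if, on each member, it returns an independent set of value at least $\alpha\OPT$ with probability at least $1/2$. It may be randomized and may use unlimited computation.

\begin{theorem}[The search exponent is optimal]\label{thm:time}
For every $q\ge1$ and $0<\delta<1/12$, there is a family of instances with $\tau_q=0$ and length $\poly(q,1/\delta)$ on which attaining $1-\delta$ requires at least $\frac12(432\delta)^{-q/2}-1$ independence queries.
\end{theorem}

\begin{theorem}[The spectral factor is optimal]\label{thm:ratio}
Fix $0<t\le u\le1$ and $\gamma>0$. There is $c>0$ with the following property. For infinitely many $n$, there is a family of $n$-element instances of length $n^{O(1)}$, with $\varrho\le u$ and $\tau_0\le t$, on which attaining $1-\Delta(u,t)+\gamma$ requires more than
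\[
 \exp\exp\exp\bigl(c\sqrt{\log\log n}\bigr)
\]
independence queries. For $u=1$ the instances have no vertex rewards.
\end{theorem}
This bound eventually exceeds $\exp((\log n)^C)$ for every constant $C$.

\section{Concave branches and an ellipsoid around the optimum}\label{sec:branches}
We first choose a norm in which the squared length of a basis is at most its value. For $\varrho_M<u\le2$, the matrix $Q=D-A/u$ is positive definite on $\mathcal S$. Let $x_0$ minimize $x^\top Qx$ on the affine hull of $B(M)$.

\begin{lemma}[Value ellipsoid]\label{lem:ellipsoid}
Every basis $B$ satisfies $(\one_B-x_0)^\top Q(\one_B-x_0)\le f(B)$.
\end{lemma}
\begin{proof}
The minimizer $x_0\in\mathcal S$ is $Q$-orthogonal to $\mathcal T$. The left side therefore equals $\one_B^\top Q\one_B-x_0^\top Qx_0$, which is at most $b(B)-\frac1u\one_B^\top A\one_B$. This is at most $f(B)$ because $u\le2$ and $A$ has nonnegative entries.
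\end{proof}

On $\mathcal T$, the eigenvalues of $-A/2$ relative to $Q$ are $-u\mu_j/[2(u-\mu_j)]$. Their positive parts are the numbers $\Delta(u,\tau_{j-1})$. Appendix~\ref{app:rational} proves the following rational version of this diagonalization.

\begin{lemma}[Rational coordinates]\label{lem:coordinates}
Given rational $0<\xi<1$, one can compute in polynomial time a rational $u\in(\varrho_M,2]$, a rational basis $e_0,\dots,e_{s-1}$ of $\mathcal T$, and rationals $0\le\lambda_j\le\delta_j+\xi$ such that every $v=\sum_j\eta_je_j$ satisfies
\begin{equation}\label{eq:coordinates}
 \|\eta\|^2\le v^\top Qv,\qquad -\tfrac12v^\top Av\le\sum_j\lambda_j\eta_j^2.
\end{equation}
\end{lemma}

Write $\eta(x)$ for the coordinates of $x-x_0$. Fix an optimal basis $B^*$ and put $\eta^*=\eta(\one_{B^*})$. The two lemmas give
\begin{equation}\label{eq:radius}
 \|\eta^*\|^2\le\OPT.
\end{equation}
Any guess for $\eta^*$ yields a solution whose loss is a weighted squared distance.

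\begin{lemma}[Value of one branch]\label{lem:branch}
Given $z\in\Q^s$, one can compute in polynomial time a basis $S_z$ with
\[
 f(S_z)\ge\OPT-\sum_j\lambda_j(\eta_j^*-z_j)^2-\xi.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:coordinates}, the function $F_z(x)=F(x)-\sum_j\lambda_j(\eta_j(x)-z_j)^2$ is concave on $B(M)$. The ellipsoid method finds $x\in B(M)$ with $F_z(x)\ge F_z(\one_{B^*})-\xi$ and writes it as a convex combination of bases; see Appendix~\ref{app:rational}. Since $F$ is convex along exchange directions, deterministic exchange rounding returns a basis of value at least $F(x)\ge F_z(x)$; see~\cite{CVZ10} and~\cite[Appendix~A.3]{Rez26}.
\end{proof}

\section{Center lists and lossless search}\label{sec:centers}
The search only needs an error proportional to the length of the unknown vector. Let $k\ge1$, and let $a_1,\dots,a_k\ge1$ and $R_0\ge1$ be rational. Put $\mathcal V_a=\prod_j\sqrt{a_j}$ and $a_{\max}=\max_ja_j$. Say that $z\in\R^k$ \emph{serves} $\eta\in\R^k$ if
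\begin{equation}\label{eq:serves}
 \sum_ja_j(\eta_j-z_j)^2\le\|\eta\|^2+\xi.
\end{equation}
In the next two lemmas, $\poly$ denotes a polynomial in the encoding length of $(a,R_0,\xi)$.

\begin{lemma}[Deterministic list]\label{lem:det}
In time $6^k\mathcal V_a\poly$ one can list rational points such that every $\eta$ with $\|\eta\|\le R_0$ is served by one of them.
\end{lemma}
\begin{proof}
The origin serves $\eta$ if $\|\eta\|^2\le\xi/a_{\max}$. Otherwise one of polynomially many powers $\theta$ of $1+1/k$ satisfies $\theta\sqrt k\le\|\eta\|\le(1+1/k)\theta\sqrt k$. Choose rationals $c_j\in[\sqrt{a_j},1.1\sqrt{a_j}]$. Let $i_j$ be an integer nearest to $c_j\eta_j/(2\theta)$, and put $z_j=2\theta i_j/c_j$. Each term on the left of~\eqref{eq:serves} is at most $\theta^2$, so $z$ serves $\eta$. Moreover,
\begin{equation}\label{eq:lattice}
 \sum_j\frac{(2|i_j|-1)_+}{c_j}\le\frac{\|\eta\|_1}{\theta}\le k+1.
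\end{equation}
The number of integer vectors for which the left side is at most $k+1$ is bounded by
\[
 e^{k+1}\prod_j\sum_{i\in\Z}e^{-(2|i|-1)_+/c_j}
 =e^{k+1}\prod_j\Bigl(1+\frac1{\sinh(1/c_j)}\Bigr)
 \le e^{k+1}\prod_j(1+c_j)\le e\,(2.1e)^k\mathcal V_a.
\]
Here $2.1e<6$. For each $\theta$, depth-first search lists these vectors with polynomial delay, because every admissible prefix extends by zeros.
\end{proof}

Random centers remove the factor $6^k$. They are contracted toward the origin, as in Gaussian quantization.

\begin{lemma}[Random list]\label{lem:rand}
In time $\mathcal V_a\poly$ one can sample a list of rational points such that each fixed $\eta$ with $\|\eta\|\le R_0$ is served with probability at least $2/3$.
\end{lemma}
\begin{proof}
Put $\|w\|_*^2=\sum_jw_j^2/a_j\le\|w\|^2$ and $c_j=\sqrt{a_j-1}\,\eta_j$. Define $z(w)_j=\sqrt{a_j-1}\,w_j/a_j$. Expanding each coordinate gives
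\begin{equation}\label{eq:identity}
 \sum_ja_j(\eta_j-z(w)_j)^2-\|\eta\|^2=\|w-c\|^2-\|w\|_*^2.
\end{equation}
The origin serves $\eta$ if $\|c\|^2\le\xi$. Otherwise $\sqrt{\xi/a_{\max}}\le\|c\|_*\le R_0$, so one of polynomially many powers $\theta$ of two lies in $[\|c\|_*,2\|c\|_*)$. Put $t_i=i/(k\theta)$ for $0\le i\le6k$.

Fix $v$ in the Euclidean unit ball. The sequence $\|t_ic+v\|_*$ starts at most $1$, ends above $2$, and moves by at most $1/k$ per step. It therefore visits $(1,1+1/k]$ at some $i\ge1$. By averaging, a single $i\ge1$ works for at least a $1/(6k)$ fraction of the ball. For these $v$, the point $w=t_ic+v$ satisfies $\|w-t_ic\|\le1\le\|w\|_*$. Hence~\eqref{eq:identity} is nonpositive at $w/t_i$.

These points $w$ lie in the ellipsoid $\{\|w\|_*\le1+1/k\}$, whose volume is at most $e\mathcal V_a$ times that of the unit ball. A uniform point of the ellipsoid is thus one of them with probability at least $1/(6ek\mathcal V_a)$. Draw $O(k\mathcal V_a)$ samples $w$. List the origin and all points $z(w/t_i)$, over all $\theta$ and $i\ge1$. The list succeeds with probability at least $0.9$. The successful sampled point does not use the slack $\xi$ in~\eqref{eq:serves}, so polynomially many bits suffice for the samples and square roots.
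\end{proof}

All remaining errors can be made exponentially small. The discreteness of the objective then removes them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:separation}, we can choose $\xi=2^{-N^{O(1)}}$ so that no fraction with denominator at most $b(V)$ lies in $[1-\delta-4\xi,\,1-\delta)$. Since $\delta<1$, this also gives $\delta+4\xi<1$. Compute a rational $\delta'\in[\delta+\xi,\delta+2\xi]$ and the coordinates of Lemma~\ref{lem:coordinates}.

Let $J=\{j:\lambda_j>\delta'\}$ and $a_j=\lambda_j/\delta'$ for $j\in J$. Each $j\in J$ has $\delta_j>\delta$ and $a_j\le(\delta_j+\xi)/(\delta+\xi)\le\delta_j/\delta$. Thus $|J|\le k$ and $\mathcal V_a\le\mathcal V(\delta)$. Apply Lemma~\ref{lem:det} or Lemma~\ref{lem:rand} on the coordinates in $J$ with $R_0=b(V)$, and extend the listed points by zeros. If $J$ is empty, list only the origin. Return the best basis $S_z$.

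If $z$ serves the restriction of $\eta^*$ to $J$, then by~\eqref{eq:radius},
\[
 \sum_j\lambda_j(\eta_j^*-z_j)^2
 \le\delta'\Bigl(\sum_{j\in J}(\eta_j^*)^2+\xi\Bigr)+\delta'\sum_{j\notin J}(\eta_j^*)^2
 \le\delta'\OPT+\xi.
\]
Lemma~\ref{lem:branch} and $\OPT\ge1$ give $f(S)\ge(1-\delta'-2\xi)\OPT$. As $\OPT$ is an integer,
\[
 \overline U:=\min\Bigl\{b(V),\Bigl\lfloor\frac{f(S)}{1-\delta'-2\xi}\Bigr\rfloor\Bigr\}\ge\OPT.
\]
The fraction $f(S)/\overline U$ is at least $1-\delta-4\xi$. By the choice of $\xi$, it is at least $1-\delta$.
\end{proof}

\section{Planted matroids and the search exponent}\label{sec:time}
Both lower bounds turn a submodular function into a matroid and then relax it on a few hidden sets. We set up this step once.

\subsection{From submodular functions to oracle lower bounds}
Call $r:2^G\to\Z_{\ge0}$ \emph{admissible} if it is submodular and $r(\varnothing)=0$. Fix a number $h$ of copies. Declare $I\subseteq G\times[h]$ independent in $M(r)$ if
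\[
 |I\cap(S\times[h])|\le r(S)\qquad\text{for all }S\subseteq G.
\]

\begin{lemma}[Matroid of an admissible function]\label{lem:matroid}
$M(r)$ is a matroid. The rank of $Y\times[h]$ is $\min_{S\subseteq G}\{r(S)+h|Y\setminus S|\}$.
\end{lemma}
\begin{proof}
The function $\hat r(I)=\min\{r(S):I\subseteq S\times[h]\}$ is integral, nondecreasing, submodular, and zero on $\varnothing$. By Edmonds' theorem~\cite{Edm70}, the sets all of whose subsets $I'$ satisfy $|I'|\le\hat r(I')$ form a matroid, in which $I$ has rank $\min_{I'\subseteq I}\{\hat r(I')+|I\setminus I'|\}$. Substitute the definition of $\hat r$.
\end{proof}

A dependent set needs only one violated constraint as a witness. This reduces independence queries to single values of $r$.

\begin{lemma}[Hidden relaxation]\label{lem:hiding}
Let $r_0$ be admissible. Let $r\ge r_0$ be a random admissible function with $\Pr[r(S)\ne r_0(S)]\le\pi$ for every $S$. An algorithm that makes at most $T$ queries to $M(r)$, and whose other input is fixed, outputs a set independent in $M(r)$ and dependent in $M(r_0)$ with probability at most $(T+1)\pi$. The same holds for direct sums of copies of $M(r)$ and of $M(r_0)$.
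\end{lemma}
\begin{proof}
Fix the coins and run the algorithm on $M(r_0)$ for at most $T$ queries. For each dependent set that it queries or outputs, choose one violated constraint $S$, in one summand. With probability at least $1-(T+1)\pi$, the functions $r$ and $r_0$ agree on all chosen sets. Independent sets stay independent because $r\ge r_0$. In that event the run on $M(r)$ is identical, and its output has the same status in both matroids.
\end{proof}

\subsection{Many tied solutions, one of them feasible}
The next objective has many well-separated maximizers among the sets of a given size. The public matroid excludes all of them, and the relaxation admits one.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $m\ge1$ be the largest integer with $12m^2\delta<1$. Put $G=[q]\times\{+,-\}\times[m]$ and $h=4q$. Give each copy of $(j,\pm,i)$ the reward $(m-i+\frac12)/h$. For each $j$, join all copies with label $(j,+)$ to all copies with label $(j,-)$ by edges of weight $1/h^2$. The matrix $A$ has exactly $q$ negative eigenvalues, so $\tau_q=0$ for every matroid.

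For a selected set, let $x\in[0,1]^G$ record the fraction of copies taken. Put $k_{j\pm}=\sum_ix_{j,\pm,i}$ and $k_j=k_{j+}+k_{j-}$. Block $j$ has covered weight $mk_j-k_{j+}k_{j-}$. For $y\in[0,1]^m$ we have $(\sum_iy_i)^2\le\sum_iy_i^2+2\sum_i(i-1)y_i$, that is,
\[
 \sum_i(i-\tfrac12)y_i\ge\tfrac12\Bigl(\sum_iy_i\Bigr)^2+\tfrac12\sum_iy_i(1-y_i),
\]
with equality for indicators of prefixes. If $x(G)=qm$, the value of the set is therefore at most
\begin{equation}\label{eq:tied}
 \sum_j\bigl(2mk_j-\tfrac12k_j^2\bigr)-\tfrac12\bigl(qm-\|x\|^2\bigr)
 \le\tfrac32qm^2-\tfrac12\bigl(qm-\|x\|^2\bigr).
\end{equation}
For $\omega\in\{0,\dots,m\}^q$, let $Y_\omega$ consist of all $(j,+,i)$ with $i\le\omega_j$ and all $(j,-,i)$ with $i\le m-\omega_j$. Then $Y_\omega\times[h]$ has value exactly $\frac32qm^2$.

Put $\psi(y)=(q-y)_+^2/(4q)$ and $\phi(y)=\min\{y,qm\}-\psi(|y-qm|)$. Define the integer-valued functions
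\[
 r_0(S)=h\phi(|S|),\qquad r_\omega(S)=r_0(S)+h\psi(|S\triangle Y_\omega|).
\]
The function $\phi$ is continuously differentiable. Its second derivative is $-1/(2q)$ where $|y-qm|<q$, and zero where $|y-qm|>q$. Also $\phi(0)=0$ and $\phi(2qm)=qm$, so $\phi(y)\ge y/2$ on $[0,2qm]$. Thus $r_0$ is admissible. Extend $|S|$ and $|S\triangle Y_\omega|$ to affine functions $y_1,y_2$ on $[0,1]^G$; they satisfy $y_2\ge|y_1-qm|$. The mixed partial derivatives of $\phi(y_1)+\psi(y_2)$ are $\phi''(y_1)\pm\psi''(y_2)$. These are nonpositive, since $y_2<q$ forces $|y_1-qm|<q$. Hence $r_\omega$ is admissible.

The set $Y_\omega\times[h]$ is independent in $M(r_\omega)$. Indeed, $\psi$ is $\frac12$-Lipschitz on $[0,\infty)$, so
\[
 |S\cap Y_\omega|=\min\{y_1,qm\}-\tfrac12\bigl(y_2-|y_1-qm|\bigr)\le\phi(y_1)+\psi(y_2).
\]
In $M(r_0)$, half of the copies of every element form an independent set of size $r_0(G)$. Every basis therefore has $x(G)=qm$. Such an $x$ is an average of indicators of $qm$-element sets, so
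\[
 \|x\|^2\le\max_{|S|=qm}x(S)\le\phi(qm)=qm-q/4.
\]
By~\eqref{eq:tied}, the optimum in $M(r_0)$ is at most $\frac32qm^2-q/8<(1-\delta)\frac32qm^2$.

Finally, $r_\omega(S)\ne r_0(S)$ requires $|S\triangle Y_\omega|<q$. Since $|Y_\omega\triangle Y_{\omega'}|=2\|\omega-\omega'\|_1$, any two such $\omega$ are at $\ell_1$-distance less than $q$. There are at most $2^q\sum_{v\in\Z^q}2^{-\|v\|_1}=6^q$ of them. For uniform $\omega$, Lemma~\ref{lem:hiding} applies with $\pi=(6/(m+1))^q\le(432\delta)^{q/2}$. Success with probability $1/2$ forces $(T+1)\pi\ge1/2$.
\end{proof}

\section{Optimality of the spectral factor}\label{sec:ratio}
We now prove Theorem~\ref{thm:ratio}. The public rank constraints come from the cut function of a short random walk. They force every basis to look uniform after a longer walk. The hidden constraints let mass travel along the slope of a secret height function. In $L$ steps an unbiased walk changes this height by about $\sqrt L$, whereas a walk that prefers uphill steps changes it by about $L$.

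Notation introduced in this section is local to it. By continuity of $\Delta$, we may decrease $u$ and $t$ slightly and assume that they are rational. Fix an integer $K$ such that
\[
 p:=\frac t{u+t}\le\frac12
\]
is a multiple of $1/K$. Note that $\Delta(u,t)=up/2$. All asymptotics refer to an integer $L\to\infty$ with $u,t,K$ fixed.

\subsection{A small group with a nearly linear height function}
Put $k=L^2$, $d=\lceil10\log_2L\rceil$, and $\beta=2^{-d}\le L^{-10}$. Let $X$ be the set of $d\times k$ matrices over $\F_2$, and let $\mathcal U=\F_2^k\setminus\{0\}$. For $v\in\mathcal U$, define the \emph{move} $m_v\in\F_2^X$ by $m_v(x)=\one[xv=0]$. For uniform $x$, these indicators are pairwise independent with mean $\beta$. Let $G\subseteq\F_2^X$ be the span of the moves, and put $m_T=\sum_{v\in T}m_v\in G$ for $T\subseteq\mathcal U$.

If $x_1,\dots,x_d$ are the rows of $x$, then $m_v(x)=\prod_i(1+\langle x_i,v\rangle)$. This is a polynomial of degree at most $d$ in $v$. Its coefficients are functions of $x$ whose span contains $G$, so $\dim G\le(k+1)^d$. The moves are distinct and nonzero. Hence
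\begin{equation}\label{eq:size}
 |G|\ge2^k,\qquad\log\log|G|=O(\log^2L).
\end{equation}

The secret is a vector $\sigma\in\R^X$ of independent centered Gaussians of variance $1/|X|$. Put $\omega=\sqrt{\beta(1-\beta)}$. For $z\in G$ define the height and slopes
\[
 H(z)=\frac1{2\omega}\sum_x\sigma_x(-1)^{z(x)},\qquad
 g_v(z)=\frac1\omega\sum_x\sigma_x(-1)^{z(x)}\bigl(\beta-m_v(x)\bigr),
\]
where $m_v(x)$ is read as a real number. The functions $1$ and $(\beta-m_v)/\omega$ are orthonormal under the uniform measure on $X$. Thus, for each fixed $z$, the variables $H(z)$ and $g_v(z)$, $v\in\mathcal U$, are independent centered Gaussians. The slopes have variance one, and $H(z)$ has standard deviation at least $L^5/2$.

Call $T\subseteq\mathcal U$ \emph{short} if $|T|\le2L$. There are $\exp(O(L^3))$ short sets. Call $z$ \emph{good} if, for all short $T$ and all $v\in\mathcal U$,
\begin{align}
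 \bigl|g_v(z+m_T)-(-1)^{\one[v\in T]}g_v(z)\bigr|&\le L^{-2},\label{eq:good1}\\
 \Bigl|H(z+m_T)-H(z)-\sum_{v'\in T}g_{v'}(z)\Bigr|&\le L^{-2}.\label{eq:good2}
\end{align}
Distinct moves rarely overlap, which makes these conditions very likely.

\begin{lemma}[Local linearity]\label{lem:good}
Each fixed $z$ is good with probability $1-\exp(-\Omega(L^4))$.
\end{lemma}
\begin{proof}
Let $Z(x)$ count the $v'\in T$ with $m_{v'}(x)=1$. The expression in~\eqref{eq:good1} is a centered Gaussian with variance
\[
 \E_x\bigl[\bigl((-1)^{Z}-(-1)^{\one[v\in T]}\bigr)^2(\beta-m_v)^2/\omega^2\bigr].
\]
The first factor vanishes unless $m_{v'}(x)=1$ for some $v'\in T\setminus\{v\}$, or $v\in T$ and $m_v(x)=0$. The integral of $(\beta-m_v)^2/\omega^2$ over each of these $|T|$ events equals $\beta$. The variance is thus at most $4|T|\beta$.

The expression in~\eqref{eq:good2} is a centered Gaussian with variance $\E_x(2\lfloor Z/2\rfloor-|T|\beta)^2/\omega^2$. We have $(2\lfloor Z/2\rfloor)^2\le2Z(Z-1)$ and $\E_xZ(Z-1)\le|T|^2\beta^2$. This variance is at most $3|T|^2\beta^2/\omega^2\le6|T|^2\beta$.

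Both variances are at most $24L^{-8}$, so each condition fails with probability at most $2\exp(-L^4/48)$. Take a union bound over the $\exp(O(L^3))$ conditions.
\end{proof}

\subsection{Uphill and downhill walks}
Let $P$ be the symmetric transition matrix on $G$ that adds a uniformly random move. Let $W=e^{2L(P-I)}$ be the walk with a Poisson number of steps of mean $2L$. Neither matrix depends on $\sigma$.

Put $\lambda=L/|\mathcal U|$ and $\pi_T=e^{-L}\lambda^{|T|}$. This is the probability that a Poisson sample of moves, of mean size $L$, uses each move of $T$ once and no others. A repeated move has probability $o(1)$. Hence $\sum_T\pi_T\le1$, and the sets with $\bigl||T|-L\bigr|\le L^{2/3}$ have total weight $1-o(1)$. For $z\in G$ and $S\subseteq G$ define
\[
 \nu_z^\pm(S)=\sum_{T\text{ short}}\pi_T\,\one[z+m_T\in S]\prod_{v\in T}\bigl(1\pm\sin g_v(z)\bigr).
\]
These are nonnegative measures of mass at most $4^L$. We need three properties. The first says that a set chosen without knowledge of $\sigma$ cannot tell them apart.

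\begin{lemma}[Concealment]\label{lem:conceal}
For fixed $z$ and $S$, the variables $\nu_z^+(S)$ and $\nu_z^-(S)$ have the same mean, which is $1-o(1)$ for $S=G$. For large $L$, each differs from this mean by more than $1/(2L)$ with probability at most $\exp(-2^{k/2})$.
\end{lemma}
\begin{proof}
The slopes at $z$ are independent and symmetric, so every product has mean one. Changing one slope $g_v(z)$ changes $\nu_z^\pm(S)$ by at most $4^L\sum_{T\ni v}\pi_T\le4^L\lambda$. The bounded-differences inequality~\cite{McD89} bounds the probability by $2\exp(-|\mathcal U|/(2\cdot16^LL^4))$. Now use $|\mathcal U|=2^{L^2}-1$.
\end{proof}

The second property is that the bias cancels between two walks from a common start. Traveling from one endpoint to the other retraces the first walk, which reverses its bias.

\begin{lemma}[Pointwise domination]\label{lem:domination}
For large $L$, every $\sigma$, both signs, and all $a,a'\in G$,
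\[
 \sum_{z\text{ good}}\nu_z^\pm(a)\,\nu_z^\pm(a')\le2W(a,a').
\]
\end{lemma}
\begin{proof}
The left side is a sum over pairs of short sets $(T,T')$ such that $m_T+m_{T'}=a+a'$ and $z=a+m_T$ is good. Such a pair is determined by $T_0=T\cap T'$, $T^*=T\triangle T'$, and $T_1=T\setminus T'$. Since $a=z+m_T$, condition~\eqref{eq:good1} bounds its term by
\[
 e^{-2L}(4\lambda^2)^{|T_0|}\lambda^{|T^*|}
 \prod_{v\in T_1}\bigl(1\mp\sin g_v(a)+L^{-2}\bigr)
 \prod_{v\in T^*\setminus T_1}\bigl(1\pm\sin g_v(a)+L^{-2}\bigr).
\]
The sum of $(4\lambda^2)^{|T_0|}$ over all $T_0$ is at most $e^{4L\lambda}=1+o(1)$. The sum of the two products over all $T_1\subseteq T^*$ is $(2+2L^{-2})^{|T^*|}\le e^{4/L}2^{|T^*|}$, because $|T^*|\le4L$. The total is at most
\[
 (1+o(1))\sum_{T^*:\,m_{T^*}=a+a'}e^{-2L}(2\lambda)^{|T^*|}.
\]
Each summand is the probability that the walk $W$ uses each move of $T^*$ once and no others. These events are disjoint, and each takes $a$ to $a'$.
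\end{proof}

The third property is that each walk shifts the height by a nearly fixed amount $\Lambda=e^{-1/2}L$.

\begin{lemma}[Drift]\label{lem:drift}
Let $\Psi:\R\to[-K,K]$ be constant on each interval $[(2i-1)\Lambda,(2i+1)\Lambda)$, $i\in\Z$. Uniformly in $a\in G$,
\[
 \E_\sigma\Bigl|\sum_{z\text{ good}}\nu_z^\pm(a)\Psi(H(z))-\Psi(H(a)\mp\Lambda)\Bigr|=o(1).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:good}, all points $a+m_T$ with $T$ short, including $a$, are good with probability $1-\exp(-\Omega(L^4))$. The sums below are $O(4^L)$, so the complementary event contributes $o(1)$. When these points are good, the sum in the statement equals
\[
 \sum_{T\text{ short}}\pi_T\,\Psi(H(a+m_T))\prod_{v\in T}\bigl(1\pm\sin g_v(a+m_T)\bigr).
\]
We simplify it in three steps, each with expected absolute error $o(1)$.

First replace the product by $w_T=\prod_{v\in T}(1\mp\sin g_v(a))$. By~\eqref{eq:good1} at $a$, it changes by at most $\prod_{v\in T}(1\mp\sin g_v(a)+L^{-2})-w_T$. This nonnegative bound has mean $(1+L^{-2})^{|T|}-1=O(1/L)$.

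Next replace $\Psi(H(a+m_T))$ by $\Psi(H(a)\mp\Lambda)$. Since $\E w_T=1$, we may assume $\bigl||T|-L\bigr|\le L^{2/3}$. Regard $w_T$ as a probability density with respect to the law of $\sigma$. Under this density, $H(a)$ keeps its distribution. The slopes $g_v(a)$, $v\in T$, remain independent, with second moment one and mean $\mp\E[g\sin g]=\mp e^{-1/2}$, where $g$ is a standard Gaussian. Chebyshev's inequality gives $\sum_{v\in T}g_v(a)=\mp\Lambda+O(L^{2/3})$ with probability $1-o(1)$. By~\eqref{eq:good2}, the two values of $\Psi$ then agree unless $H(a)$ is within $O(L^{2/3})$ of $2\Lambda\Z$. That event has probability $o(1)$, since $H(a)$ is Gaussian with standard deviation larger than $\Lambda$.

The sum has become $\nu_a^\mp(G)\Psi(H(a)\mp\Lambda)$. Lemma~\ref{lem:conceal} and $\nu_a^\mp(G)\le4^L$ give $\E|\nu_a^\mp(G)-1|=o(1)$.
\end{proof}

\subsection{The two matroids and their common objective}
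Put $\psi(y)=\frac14(|y|-1/L)_+^2$. For $S\subseteq G$ define the public cut function and the hidden relaxation
\[
 \kappa(S)=\sum_{a\in S,\ a'\notin S}W(a,a'),\qquad
 \Xi(S)=\sum_{z\text{ good}}\psi\bigl(\nu_z^+(S)-\nu_z^-(S)\bigr).
\]
With $C=L^{1/8}$ and $h=K|G|^2$, set
\begin{align*}
 r_0(S)&=\bigl\lfloor h\bigl(p|S|+C\kappa(S)\bigr)\bigr\rfloor+|S|\,|G\setminus S|,\\
 r_\sigma(S)&=\bigl\lfloor h\bigl(p|S|+C\kappa(S)+C\Xi(S)\bigr)\bigr\rfloor+|S|\,|G\setminus S|.
\end{align*}

\begin{lemma}[A valid hidden relaxation]\label{lem:valid}
For large $L$, the functions $r_0\le r_\sigma$ are admissible. For every $S$, $\Pr[r_\sigma(S)\ne r_0(S)]\le2|G|\exp(-2^{k/2})$.
\end{lemma}
\begin{proof}
A set function $\varphi$ is submodular if all mixed differences $\varphi(S+a+a')-\varphi(S+a)-\varphi(S+a')+\varphi(S)$, for distinct $a,a'\notin S$, are nonpositive. For $\kappa$ the mixed difference is $-2W(a,a')$. For the term of $\Xi$ indexed by $z$, it equals
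\[
 \bigl(\nu_z^+(a)-\nu_z^-(a)\bigr)\bigl(\nu_z^+(a')-\nu_z^-(a')\bigr)
\]
times an average of $\psi''\in[0,\frac12]$. This is at most $\frac12\nu_z^+(a)\nu_z^+(a')+\frac12\nu_z^-(a)\nu_z^-(a')$. By Lemma~\ref{lem:domination}, the sum over good $z$ is at most $2W(a,a')$. Thus $\kappa$ and $\kappa+\Xi$ are submodular. Taking floors raises a mixed difference by less than two, and $|S|\,|G\setminus S|$ lowers it by two. Both functions are nonnegative and vanish on $\varnothing$, and $\Xi\ge0$. Finally, Lemma~\ref{lem:conceal} and a union bound over $z$ and the two signs show that $\Xi(S)=0$ outside the stated probability.
\end{proof}

Let $\mathcal J$ be the family of $pK$-element subsets of $\Z_K$. Let $\Gamma$ be the transition matrix of the Kneser graph on $\mathcal J$, in which disjoint sets are adjacent. It has zero diagonal and least eigenvalue $-p/(1-p)=-t/u$~\cite[Section~9.4]{GR01}. Put $s_0=\lceil L^{3/2}\rceil$ and $R=((I+P)/2)^{s_0}$. The instance is
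\[
 V=\mathcal J\times G\times[h],\qquad
 A=u\,\Gamma\otimes R\otimes\tfrac1h\one\one^\top,\qquad \ell_i=1-u.
\]
The matrix $A$ is rational, symmetric, and nonnegative. It has zero diagonal and row sums $u$, so $D=I$. Since $0\preceq R\preceq I$, its spectrum lies in $[-t,u]$. Thus $\varrho\le u$ and $\tau_0\le t$. The objective has encoding length polynomial in $n=|V|$ and does not depend on $\sigma$.

Let $M_0$ be the direct sum of copies of $M(r_0)$, one for each $J\in\mathcal J$. Define $M_\sigma$ in the same way from $M(r_\sigma)$.

\subsection{The gap between the optima}
In the public matroid, a basis can deviate from uniform density only in ways that $R$ averages out.

\begin{lemma}[Public optimum]\label{lem:no}
Every independent set of $M_0$ has value at most $(p-up^2/2+o(1))n$.
\end{lemma}
\begin{proof}
It suffices to treat a basis $B$. Let $x_J(a)$ be the fraction of copies of $(J,a)$ in $B$, and put $y_J=x_J-p\one\in[-1,1]^G$. Taking $ph$ copies of every element gives an independent set of $M(r_0)$ of size $r_0(G)$. Hence $y_J(G)=0$. Independence and $h\ge|G|^2$ give $y_J(S)\le C\kappa(S)+1$ for all $S$.

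Put $\phi=Ry_J\in[-1,1]^G$. Integrating over level sets and applying Cauchy--Schwarz,
\[
 y_J^\top Ry_J=\int_{-1}^1y_J(\{\phi>\theta\})\,d\theta
 \le C\sum_{a,a'}W(a,a')(\phi_a-\phi_{a'})_++2
 \le C\sqrt{|G|\,\phi^\top(I-W)\phi}+2.
\]
An eigenvalue $1-2\theta$ of $P$, with $\theta\in[0,1]$, corresponds to the eigenvalue
\[
 (1-\theta)^{2s_0}(1-e^{-4L\theta})\le4L\theta e^{-2s_0\theta}\le L/s_0
\]
of $R(I-W)R$. Therefore $y_J^\top Ry_J\le C|G|\sqrt{L/s_0}+2=o(|G|)$.

The vector $y=(y_J)_J$ is orthogonal to the constants, and $\Gamma\otimes R\succeq-I\otimes R$. Consequently
\[
 \one_B^\top A\one_B=up^2n+uh\,y^\top(\Gamma\otimes R)y
 \ge up^2n-uh\sum_Jy_J^\top Ry_J=(up^2-o(1))n.
\]
Substitute this into $f(B)=pn-\frac12\one_B^\top A\one_B$.
\end{proof}

In the hidden matroid, the drift lets a solution concentrate on alternating bands of the height function. These bands are too wide for $R$ to cross often.

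\begin{lemma}[Hidden optimum]\label{lem:yes}
With probability $1-o(1)$, the matroid $M_\sigma$ has an independent set of value at least $(p-o(1))n$.
\end{lemma}
\begin{proof}
Color $a\in G$ by $\chi(a)=\lfloor H(a)/(2\Lambda)\rfloor\bmod K$. Put $Y_J=\chi^{-1}(J)$ and $Y=\bigcup_J\{J\}\times Y_J\times[h]$. Every color lies in a $p$ fraction of the sets $J$, so $|Y|=pn$.

We first bound the value of $Y$. Adjacent sets $J,J'$ are disjoint, so every edge inside $Y$ joins different colors. Thus $\one_Y^\top A\one_Y\le n\Pr[\chi(a)\ne\chi(a')]$, where $a$ is uniform and $a'$ is drawn from $R(a,\cdot)$. Fix such a pair. The vector $a+a'$ is a sum of at most $s_0$ moves, so $H(a')-H(a)$ has variance at most $s_0\beta/\omega^2\le2s_0$. With probability $1-o(1)$ over $\sigma$, this difference is at most $L^{7/8}$ in absolute value and $H(a)$ is farther than $L^{7/8}$ from $2\Lambda\Z$. The colors then agree. By Markov's inequality, $f(Y)\ge(p-o(1))n$ with probability $1-o(1)$.

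We next bound the rank of $Y$. Fix $J$. The function $\one[i\in J]-p$ sums to zero on $\Z_K$, so it equals $\Theta(i)-\Theta(i+1)$ for some $\Theta:\Z_K\to[-K,K]$. Put $\Psi(y)=\Theta(\lfloor(y+\Lambda)/(2\Lambda)\rfloor\bmod K)$. Then
\[
 \Psi(H(a)-\Lambda)-\Psi(H(a)+\Lambda)=\one[a\in Y_J]-p.
\]
Lemma~\ref{lem:drift} and Markov's inequality show that, with probability $1-o(1)$,
\[
 \sum_{a\in G}\Bigl|\one[a\in Y_J]-p-\sum_{z\text{ good}}\Psi(H(z))\bigl(\nu_z^+(a)-\nu_z^-(a)\bigr)\Bigr|=o(|G|).
\]
On this event, simultaneously for all $S\subseteq G$,
\[
 |S\cap Y_J|-p|S|\le K\sum_{z\text{ good}}|\nu_z^+(S)-\nu_z^-(S)|+o(|G|)\le C\Xi(S)+o(|G|).
\]
The last step uses $K|y|\le K/L+K^2/C+C\psi(y)$, which follows from the arithmetic--geometric mean inequality. Hence $r_\sigma(S)\ge h|S\cap Y_J|-o(h|G|)$. By Lemma~\ref{lem:matroid}, the set $Y_J\times[h]$ has rank at least $h|Y_J|-o(h|G|)$.

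The number of sets $J$ is fixed. So, with probability $1-o(1)$, deleting $o(n)$ elements makes $Y$ independent. Each deletion loses at most one unit of value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
The family consists of the objective above with the finitely many matroids $M_\sigma$. Suppose that an algorithm makes at most $\exp(2^{k/4})$ queries. Lemmas~\ref{lem:hiding} and~\ref{lem:valid}, together with~\eqref{eq:size}, show that with probability $1-o(1)$ its output is infeasible or independent in $M_0$. By Lemmas~\ref{lem:no} and~\ref{lem:yes}, it reaches the ratio $1-up/2+\gamma=1-\Delta(u,t)+\gamma$ with probability $o(1)$ over $\sigma$ and its coins. For large $L$ it therefore fails to attain this ratio on the family. Finally, $n=|\mathcal J|K|G|^3$, so~\eqref{eq:size} gives $\log L\ge c\sqrt{\log\log n}$, and $\exp(2^{L^2/4})\ge\exp\exp L$.
\end{proof}

\section{Consequences, examples, and scope}\label{sec:consequences}
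The upper and lower bounds meet on classes with logarithmically many exceptional directions.

\begin{corollary}[Exact thresholds]\label{cor:threshold}
Fix rationals $0<t\le u\le1$ and a constant $c_0\ge0$. Consider the instances with $\varrho\le u$ and at most $c_0\log N$ eigenvalues $\mu_j$ below $-t$. The factor $1-\Delta(u,t)$ is attainable in deterministic polynomial time. No larger constant is attainable with quasi-polynomially many independence queries. In particular, the threshold for maximum vertex cover under a general matroid is $3/4$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}(i) with the rational target $\delta=\Delta(u,t)$. Then $k\le c_0\log N$, so $6^k\mathcal V(\delta)\le(9/\delta)^{k/2}$ is polynomial. The converse is Theorem~\ref{thm:ratio}. For the last claim take $u=t=1$.
\end{proof}
The time bound of~\cite{Rez26} is polynomial only for $q=O(\log N/\log\log N)$, and its factor is smaller by $\varepsilon$.

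Restricting the top eigenvalue to the span of the bases can change the guarantee by a constant. The next example separates the two parameters; the instance itself is easy.

\begin{proposition}[Full versus restricted top eigenvalue]
For every $m\ge1$ and rational $\theta>0$, some instance has $\Delta(\varrho,\tau_q)=1/4$ and $\delta_q=1/(4+4\theta)$ for all $q<m$.
\end{proposition}
\begin{proof}
Take $m$ disjoint unit edges $ii'$ and an isolated vertex $0$ with reward $\theta m$. A basis consists of $0$ and one endpoint of each edge. Then $\varrho=\tau_q=1$ for $q<m$. On $\mathcal S$ we have $v_i+v_{i'}=v_0$, so $v^\top Av\le mv_0^2/2$ and $v^\top Dv\ge(\frac12+\theta)mv_0^2$. Both are equalities when $v_i=v_{i'}$ for all $i$. Hence $\varrho_M=1/(1+2\theta)$.
\end{proof}

\paragraph{Limits of the theorems.}
Theorem~\ref{thm:time} matches the worst case of Theorem~\ref{thm:main} up to a factor $2^{O(q)}N^{O(1)}$. It does not show that $\mathcal V(\delta)$ is optimal for every individual spectrum. Theorem~\ref{thm:ratio} excludes constant improvements in the oracle model. It does not exclude gains that vanish with $n$, or better constants for special classes of matroids. No proof in this paper relies on computer experiments.

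\appendix
\section{Rational coordinates, branch optimization, and separation}\label{app:rational}
This appendix supplies the arithmetic used in Sections~\ref{sec:branches} and~\ref{sec:centers}. A rational matrix $Z$ whose columns form a basis of $\mathcal T$ can be computed from the oracle~\cite[Lemma~6.1]{Rez26}. Adding one basis indicator gives a basis of $\mathcal S$.

We use one standard fact. Given a rational symmetric matrix and a rational positive-definite matrix, their generalized eigenvalues, and an eigenbasis orthonormal for the second matrix, can be approximated entrywise to $h$ bits in deterministic time polynomial in the input length and $h$. This follows from univariate real-root algorithms~\cite[Chapter~10]{BPR06}; the construction is written out in~\cite[Appendix~B]{Rez26}.

\begin{proof}[Proof of Lemma~\ref{lem:coordinates}]
Bisection with exact positive-definiteness tests on $\mathcal S$ finds a rational $u\in(\varrho_M,\varrho_M+\xi]$. There is a real matrix $E_*=ZU_*$ of generalized eigenvectors with
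\[
 E_*^\top QE_*=I,\qquad-\tfrac12E_*^\top AE_*\preceq\Sigma:=\diag\bigl(\Delta(u,\tau_j)\bigr)_{j<s}.
\]
Here $\|\Sigma\|\le\frac12$ and $\|U_*^{-1}\|^2=\|Z^\top QZ\|$. Put $\gamma=\xi/20$. Polynomially many bits therefore give a rational $\widetilde U=U_*(I+Y)$ with $\|Y\|\le\gamma$.

Let $E=(1+2\gamma)Z\widetilde U=E_*(I+Y')$. Then $\|Y'\|\le4\gamma$, and the least singular value of $I+Y'$ is at least $(1+2\gamma)(1-\gamma)\ge1$. Hence $E^\top QE\succeq I$ and
\[
 -\tfrac12E^\top AE\preceq(I+Y')^\top\Sigma(I+Y')\preceq\Sigma+5\gamma I.
\]
Take the columns of $E$ as the $e_j$, and choose rational $\lambda_j$ between $\Delta(u,\tau_j)+\xi/4$ and $\Delta(u,\tau_j)+\xi/2$. The Lipschitz bound on $\Delta$ gives $\lambda_j\le\delta_j+\xi$.
\end{proof}

\paragraph{Branch optimization.}
The point $x_0$ solves a rational linear system. In the coordinates $\eta$, the base polytope is full-dimensional, its vertices have polynomial length, and greedy optimizes linear functions over it. The results of~\cite[Chapters~4 and~6]{GLS88} then provide, in polynomial time, an inscribed ball of radius $2^{-\poly}$ and a point that is within any prescribed distance $2^{-\poly}$ of feasibility and optimality for $F_z$. A correspondingly small step toward the center of the ball makes the point exactly feasible. Since $F_z$ has Lipschitz constant $2^{\poly}$ near the polytope, the total loss can be kept below $\xi$. The same results decompose the rational point into at most $n+1$ bases.

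The last lemma justifies the choice of $\xi$ in the proof of Theorem~\ref{thm:main}.

\begin{lemma}[Separation from fractions]\label{lem:separation}
There is an absolute constant $c$ such that every fraction with denominator at most $b(V)$ either equals $1-\delta$ or differs from it by more than $2^{-N^c}$.
\end{lemma}
\begin{proof}
The numbers $\varrho_M$ and $\tau_q$ are roots of nonzero integer polynomials of degree at most $n$ and polynomial coefficient length. The number $1-\delta\in(0,1)$ is a fixed rational function of these two numbers and $\varepsilon$. By the standard resultant and factor bounds~\cite{BPR06}, its minimal integer polynomial $\varphi$ has degree at most $n^2$ and polynomial coefficient length. Let $y\ne1-\delta$ be a fraction with denominator at most $b(V)$; we may assume $|y|\le2$. Irreducibility gives $\varphi(y)\ne0$, so $|\varphi(y)|\ge b(V)^{-n^2}$. On $[-2,2]$ we have $|\varphi'|\le2^{\poly(N)}$. Apply the mean value theorem.
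\end{proof}

\end{document}
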